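\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}

\title{Barrier Certificates with Relative Accuracy:\\
A Multiscale Dynamic Programming Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study barrier certificates for safety and reach-avoid specifications of
time-invariant, discrete-time stochastic systems over a horizon $T$.
Adversarial inputs are allowed. We first show that certificates formed from
linear combinations of fixed functions need $\Omega(T)$ functions, in the
worst case, to bound a rare failure probability within a constant factor. We
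then generalize the dynamic-programming-based certificates of Chen, Li and Yin
by letting each state choose its own resolution in time. For every such system
and all $\varepsilon,\delta\in(0,1]$, we prove that some certificate of the new
type bounds the failure probability $p$ by $p+\varepsilon(p+\delta)$, at all
states and all horizons up to $T$, using
$O(\varepsilon^{-1}\log(2/\delta)\log^3(2T))$ coefficients per state. For
certificates of this type, the size is worst-case optimal up to the factor
$\log^3(2T)$. The coefficients are measurable, but not necessarily polynomial,
functions of the state. For finite models with given time resolutions, the
search for a certificate is a sum-of-squares program.
\end{abstract}

\section{Introduction}
Safety-critical systems are usually required to fail with very small
probability over a long period of operation. A bound on the failure probability
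is then useful only if its error is small \emph{relative to that probability}.
An additive error of one percent is of no help with a requirement of $10^{-9}$.

Dynamic programming (DP) gives the exact failure probability over a horizon $T$
through $T+1$ value functions \cite{abate,summers}. Barrier certificates replace
them by one function satisfying a drift inequality
\cite{kushner,steinhardt,santoyo,xue24}. Chen, Li and Yin \cite{chen} viewed such
a function as a bound on the DP recursion, as did
\cite{steinhardt,laurenti}, and obtained relaxed conditions for safety and for
reach-avoid specifications. Their theorems show that the resulting bounds are
valid, but give no guarantee of accuracy. Time-varying certificates
\cite{mazouzA,mazouzB} can be accurate, but they again use one function for
each time step.

\textbf{Our Contributions: }
We give a certificate that contains those of \cite[Thms.~2 and~3]{chen}, attains
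any prescribed relative accuracy, and has a size per state that is
polylogarithmic in the horizon. Throughout, the dynamics and the safe and target
sets do not depend on time.
\begin{itemize}
\item Theorem~\ref{thm:rank} shows that this cannot be achieved by combining a
few time-independent functions linearly. On a planar polynomial system, any
$(T-1)/2$ functions overestimate a failure probability of $T^{-4}$ by a factor
of at least $T$. With an adversarial input, $\Omega(T)$ functions can be
necessary even for additive error $1/8$.
\item Theorem~\ref{thm:sound} introduces \emph{multiscale barrier certificates}
and proves their soundness. Each state stores polynomials in time on its own
tree of time intervals. One node and degree zero give the certificates of
\cite{chen}.
\item Theorem~\ref{thm:main} is the main result. For Borel dynamics and sets,
with or without adversarial inputs, some multiscale certificate bounds every
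failure probability $p$ by $p+\varepsilon(p+\delta)$ and has
$O(\min\{T,\varepsilon^{-1}\log(2/\delta)\log^3(2T)\})$ coefficients per state.
The implied constant is absolute.
\item Theorem~\ref{thm:lower} shows that multiscale certificates with this
accuracy at all states and horizons can require
$\Omega(\min\{T,\varepsilon^{-1}\log(2/\delta)\})$ coefficients at some state.
\end{itemize}
These results concern the existence, size and checking of certificates. We do
not give an efficient method for choosing the trees, and the coefficients need
not be polynomial in the state.

\textbf{Related Works: }
The argument of \cite{chen} was adapted to upper bounds on the safety
probability in \cite{xue25}. Certificates made of several functions were
proposed in \cite{oumer}. The closest works are those of Mazouz, Laurenti and
Lahijanian \cite{mazouzA,mazouzB}, whose time-varying certificates are exact if
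measurable functions are allowed. Their sequential method \cite{mazouzC} keeps
each optimization problem small, but still produces a function for every stage.
Recent converse theorems establish the existence of certificates for infinite
horizons \cite{xue26a} and in continuous time \cite{xue26b}. To our knowledge, no
earlier certificate guarantees relative accuracy for general systems with $o(T)$
numbers per state.

Several ingredients of our proofs come from elsewhere. A positive monotone
function can be approximated in relative error with logarithmically many pieces.
This underlies $K$-approximation sets \cite{halman}, where the errors compound
over the stages of the recursion. Replacing a deadline by an Erlang variable is
due to Carr \cite{carr}; see also \cite{bouchard}. Smoothing a convex Bellman
inequality by averaging translates is a device of Krylov \cite{krylov}. Using
coarse data where fine data are absent is standard in adaptive mesh refinement
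\cite{berger}. Our rank arguments are in the spirit of \cite{alon}. The new step
is to couple the time scales so that the cost of compression is paid once per
scale, rather than once per time step.

Sections~\ref{sec:pre} and~\ref{sec:prob} set up the problem.
Section~\ref{sec:revisit} proves the limitation of existing certificates, and
Section~\ref{sec:new} develops the new ones. Sections~\ref{sec:sos}
and~\ref{sec:case} treat computation and two examples, and
Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\textbf{Notations: }
We write $\mathbf 1_B$ for the indicator of a set $B$. Inequalities between
functions hold pointwise, and ``measurable'' means universally measurable. The
index $t$ of a value function or certificate counts the \emph{remaining} steps.

\subsection{Discrete-Time Stochastic Dynamical Systems}
The state space is $X=\mathbb R^n$, the initial set is $X_0\subseteq X$, and the
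horizon is an integer $T\ge1$. The successor of a state $x$ is
\[
x'=f(x,a,w),\qquad a\in A,\quad w\sim\mu .
\]
Here $f$ is Borel, the disturbances $w$ are independent, and the input $a$ is
chosen by an adversary from a nonempty Borel subset $A$ of a Euclidean space.
The system is \emph{autonomous} if $A$ is a singleton, which is the case
considered in \cite{chen}. We write
\[
\K_a\bv(x)=\int \bv(f(x,a,w))\,\mu(\mathrm dw).
\]

\subsection{Specifications and Their DP Formulations}
Let $G\subseteq S\subseteq X$ be Borel sets. \emph{Safety} requires the state to
stay in $S$ throughout the horizon. \emph{Reach-avoid} requires it to enter $G$
within the horizon without first leaving $S$. To treat both at once, put
\[
(D,g,\sigma)=
\begin{cases}
(S,\ \mathbf 1_{X\setminus S},\ +1)&\text{for safety},\\
(S\setminus G,\ \mathbf 1_{X\setminus G},\ -1)&\text{for reach-avoid},
\end{cases}
\]
and define, for all integers $t\ge0$,
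\begin{equation}\label{eq:dp}
\mathbb T(\bv)(x)=
\begin{cases}\sup_{a\in A}\K_a\bv(x),&x\in D,\\ g(x),&x\notin D,\end{cases}
\qquad p_0=g,\qquad p_{t+1}=\mathbb T(p_t).
\end{equation}
The function $p_t$ is measurable, and $p_t(x)$ is the worst-case probability of
violating the specification with horizon $t$ from $x$
\cite[Chs.~7--8]{bertsekas}. For autonomous systems, $1-p_T$ is the safety or
reach-avoid probability \cite{abate,summers}.

\begin{mylem}\label{lem:mono}
We have $0\le p_t\le1$, and $p_t=g$ outside $D$. For each $x$, the sequence
$\sigma p_t(x)$ is nondecreasing in $t$.
\end{mylem}
\begin{proof}
The first two claims follow from \eqref{eq:dp}. On $D$, the function $g$ equals
$0$ for safety and $1$ for reach-avoid. Hence $\sigma p_1\ge\sigma p_0$, and the
last claim follows by induction because $\mathbb T$ is monotone.
\end{proof}

\section{Problem Formulation}\label{sec:prob}
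A certificate produces bounds $b_t\ge p_t$ from conditions that involve only one
step of the dynamics.

\begin{myprob}
Given $\varepsilon,\delta\in(0,1]$, find a certificate that stores few numbers
at each state and whose bounds satisfy
\begin{equation}\label{eq:goal}
p_t(x)\le b_t(x)\le p_t(x)+\varepsilon\,(p_t(x)+\delta),
\qquad x\in X,\quad t=0,\dots,T.
\end{equation}
\end{myprob}

Under \eqref{eq:goal}, every failure probability of at least $\delta$ is bounded
with relative error at most $2\varepsilon$. Also, the requirement
``$p_T\le\delta$ on $X_0$'' is verified whenever
$p_T\le(1-2\varepsilon)\delta$ on $X_0$. Since $\delta$ is typically tiny, the
size should depend on it only through
\[
\Lambda=\ln(1+1/\delta).
\]

\section{Revisiting Existing Barrier Certificates through Their Rank}
\label{sec:revisit}
For $\alpha>0$ and $\beta\in\mathbb R$, let
$\varphi_t(c)=\alpha^{-t}c+\beta\sum_{i=0}^{t-1}\alpha^{-i}$. Each $\varphi_t$ is
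affine and increasing, and
\begin{equation}\label{eq:phi}
\varphi_{t+1}(c)=\varphi_t(c/\alpha+\beta),\qquad
\varphi_{t+1}(c)-\varphi_t(c)=\alpha^{-t}(c/\alpha+\beta-c).
\end{equation}
Thus $\varphi_t(c)$ is monotone in $t$, as observed in \cite{chen}. The main
safety result of that paper reads as follows.

\begin{mylem}[Theorem 2 in \cite{chen}]\label{lem:chen}
For an autonomous system, suppose that $\bv\ge\mathbf 1_{X\setminus S}$, that
$\K_a\bv\le\bv/\alpha+\beta$ on $S$, and that $\varphi_T(\bv)\ge1$ on
$X\setminus S$. Then $p_T\le\varphi_T(\bv)$ for the safety specification.
\end{mylem}

Such a function is called a dynamic-programming-based safety barrier certificate
(DSBC). More generally, call measurable functions $b_0,\dots,b_T:X\to\mathbb R$
a \emph{DP bound} if $b_0\ge g$ and $b_t\ge\mathbb T(b_{t-1})$ for $t\ge1$. By
induction, $b_t\ge p_t\ge0$. The \emph{rank} of a DP bound is the dimension of
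the span of $b_0,\dots,b_T$.

By \eqref{eq:phi}, a DSBC gives the DP bound $b_t=\varphi_t(\bv)$, of rank at
most two. Any method that forms a DP bound from linear combinations of $k$ fixed
functions has rank at most $k$, however the coefficients depend on time. Low
rank forces conservatism, whatever functions are used.

\begin{mythm}\label{thm:rank}
Let $T\ge2$, $m=T-1$ and $1\le k\le m$. Consider safety for
\begin{equation}\label{eq:example}
f((y,z),a,w)=\bigl(zw+(1-z)(y-a),\,0\bigr),\qquad
S=\{(y,z):y\ge\tfrac12\},\qquad x_0=(1,1).
\end{equation}
\begin{enumerate}
\item Let $A=\{1\}$ and $q\in(0,1)$. Let $\mu$ give mass $q/m$ to each of
$1,\dots,m$ and mass $(1-q)/m$ to each of $m+1,\dots,2m$. Then $p_T(x_0)=q$, and
every DP bound of rank at most $k$ satisfies
\[
b_T(x_0)\ge\frac{q^{k/m}(1-q)^{1-k/m}}{m}.
\]
\item Let $A=\{0,1\}$. Let $\mu$ give mass $1/(2m)$ to each of $1,\dots,m$ and
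mass $1/2$ to $m+1$. Then $p_T(x_0)=1/2$, and every DP bound of rank at most $k$
satisfies
\[
b_T(x_0)\ge\frac12+\frac14\Bigl(1-\frac km\Bigr).
\]
\end{enumerate}
\end{mythm}
\begin{proof}
The system moves from $x_0$ to $(w,0)$, and from $(j,0)$ to $(j-a,0)$. For
integers $j\ge0$, we abbreviate $(j,0)$ by $j$. In both cases $p_t(j)=1$ if
$t\ge j$ and $p_t(j)=0$ otherwise, which gives the values of $p_T(x_0)$. Put
$b=b_T(x_0)$. The input $a=1$ gives $b_t(j)\ge b_{t-1}(j-1)$ for $t,j\ge1$, so
\begin{equation}\label{eq:diag}
b_t(j)\le b_m(j+m-t),\qquad 0\le t\le m,\quad j\ge0.
\end{equation}

Case 1: $A=\{1\}$.\quad
The nonnegative matrix $M=(b_t(j))_{t,j=1}^m$ has rank at most $k$ and diagonal
entries at least $1$. Write $M=L+U$, with $L$ lower triangular and $U$ strictly
upper triangular. The DP inequality at $x_0$ is
\[
b\ge\frac qm\sum_{i=1}^m b_m(i)+\frac{1-q}{m}\sum_{i=m+1}^{2m}b_m(i).
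\]
Along a row or a column, the indices $j+m-t$ are distinct. They lie in
$\{1,\dots,m\}$ when $j\le t$, and in $\{m+1,\dots,2m\}$ when $j>t$. By
\eqref{eq:diag}, all row and column sums of $L$ are at most $mb/q$, and those of
$U$ are at most $mb/(1-q)$. The spectral norms obey the same bounds, because
$\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

Since $L=M-U$ and $M$ has rank at most $k$, all singular values of $L$ after the
$k$ largest are at most $\|U\|_2$. Therefore
\[
1\le\det L\le\Bigl(\frac{mb}{q}\Bigr)^{k}\Bigl(\frac{mb}{1-q}\Bigr)^{m-k},
\]
which is the first claim.

Case 2: $A=\{0,1\}$.\quad
Put $\zeta=b_m(m+1)\ge0$ and $\xi_j=b_m(j)-1\ge0$ for $1\le j\le m$. Let
$\bar\xi$ be the mean of the $\xi_j$. The DP inequality at $x_0$ gives
$\zeta+\bar\xi\le2b-1$.

The $m\times m$ matrix $\Delta_{tj}=b_t(j)-b_{t-1}(j)$ has rank at most $k$. It
is nonnegative because $a=0$ is allowed. We have $b_j(j)\ge1$, and
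$b_{j-1}(j)\le\zeta$ by \eqref{eq:diag}. Hence
\[
\Delta_{jj}\ge1-\zeta,\qquad
\sum_{t\ne j}\Delta_{tj}=b_{j-1}(j)-b_0(j)+b_m(j)-b_j(j)\le\zeta+\xi_j .
\]
The principal submatrix on the indices with $2\zeta+\xi_j<1$ is strictly
diagonally dominant by columns, and so is nonsingular. There are therefore at
most $k$ such indices. Averaging $2\zeta+\xi_j$ over $j$ gives
$1-k/m\le2\zeta+\bar\xi\le2(2b-1)$, which is the second claim.
\end{proof}

\section{Construction of Multiscale Barrier Certificates}\label{sec:new}
In the proof above, state $j$ needs fine resolution in time only near $t=j$. The
rank is large because different states need it at different times. We therefore
let each state choose where to refine.

\subsection{Multiscale Certificates for Safety and Reach-Avoid Verification}
Let $J=\lceil\log_2(T+1)\rceil$. A \emph{node} of \emph{level} $j$ is a pair of
integers $I=(j,i)$ with $0\le j\le J$ and $0\le i2^j\le T$. Its interval is
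$[l_I,r_I]$, where
\[
l_I=i2^j,\qquad r_I=\min\{(i+1)2^j-1,\,T\}.
\]
The \emph{root} $(J,0)$ has interval $[0,T]$. For $j<J$, the \emph{parent} of $I$
is $(j+1,\lfloor i/2\rfloor)$, and its interval contains that of $I$. For
$i\ge1$, the \emph{left neighbor} is $I^-=(j,i-1)$, and its interval ends at
$l_I-1$. A \emph{time tree} is a set of nodes that contains the root and is
closed under taking parents.

\begin{mydef}\label{def:ms}
A \emph{multiscale function} of degree $d$ assigns to each state $x$ a time tree
$\cT(x)$, and to each $I\in\cT(x)$ a univariate polynomial $\bv_I(x,\cdot)$ of
degree at most $d$. For $I\notin\cT(x)$, we define $\bv_I(x,\cdot)$ to be the
polynomial of the nearest ancestor of $I$ in $\cT(x)$. The coefficients of each
$\bv_I$ must be measurable functions of the state, integrable under every
one-step law from $D$. The \emph{size} is $(d+1)\max_x|\cT(x)|$.
\end{mydef}

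Conditions are imposed at a state only for the nodes that it stores.

\begin{mythm}\label{thm:sound}
Let $\alpha>0$ and $\beta\in\mathbb R$. Call a multiscale function a
\emph{multiscale barrier certificate} (MSC) if the following hold for all
$x\in X$ and $I\in\cT(x)$.
\begin{enumerate}
\item If $l_I=0$, then $\bv_I(x,0)\ge g(x)$.
\item If $x\in D$, then for all $a\in A$,
\begin{align*}
\K_a[\bv_I(\cdot,t-1)](x)&\le\bv_I(x,t)/\alpha+\beta
&&\text{for all real }t\in[l_I+1,r_I],\\
\K_a[\bv_{I^-}(\cdot,l_I-1)](x)&\le\bv_I(x,l_I)/\alpha+\beta
&&\text{if }l_I\ge1.
\end{align*}
\item If $x\notin D$, then $c=\min_{t\in[l_I,r_I]}\bv_I(x,t)$ satisfies
$\varphi_{l_I}(c)\ge g(x)$ and $\varphi_{r_I}(c)\ge g(x)$.
\end{enumerate}
Every MSC satisfies
\begin{equation}\label{eq:bound}
p_t(x)\le b_t(x):=\varphi_t\bigl(\bv_{(0,t)}(x,t)\bigr),
\qquad x\in X,\quad t=0,\dots,T.
\end{equation}
\end{mythm}
\begin{proof}
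We show by induction on $t$ that $p_t(x)\le\varphi_t(\bv_I(x,t))$ for all $x$
and all nodes $I$ with $t\in[l_I,r_I]$. The interval of every ancestor of $I$
also contains $t$. By Definition~\ref{def:ms}, it therefore suffices at each
step to treat $I\in\cT(x)$.

\textbf{Induction Basis: } For $t=0$, the claim is condition 1).

\textbf{Induction Step: } Let $t\ge1$ and assume the claim for $t-1$.

Case 1: $x\in D$.\quad
Put $I'=I$ if $t>l_I$, and $I'=I^-$ if $t=l_I$. Then $t-1\in[l_{I'},r_{I'}]$.
For every $a$, the induction hypothesis, condition 2) and \eqref{eq:phi} give
\[
\K_ap_{t-1}(x)\le\varphi_{t-1}\bigl(\K_a[\bv_{I'}(\cdot,t-1)](x)\bigr)
\le\varphi_{t-1}\bigl(\bv_I(x,t)/\alpha+\beta\bigr)=\varphi_t(\bv_I(x,t)).
\]
Taking the supremum over $a$ proves the claim.

Case 2: $x\notin D$.\quad
Since $\varphi_t(c)$ is monotone in $t$, condition 3) gives
\[
\varphi_t(\bv_I(x,t))\ge\varphi_t(c)
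\ge\min\{\varphi_{l_I}(c),\varphi_{r_I}(c)\}\ge g(x)=p_t(x).\qedhere
\]
\end{proof}

\begin{remark}
An MSC of size one is a single function $\bv$ stored at the root. For autonomous
systems and safety, conditions 1)--3) are then exactly those of
Lemma~\ref{lem:chen}. For reach-avoid, substitute $\hat\bv=1-\bv$ and
$\hat\beta=1-1/\alpha-\beta$. Then
$1-\varphi_T(\bv)=\alpha^{-T}\hat\bv+\hat\beta\sum_{i<T}\alpha^{-i}$, and we
recover the conditions and the bound of \cite[Thm.~3]{chen}.
\end{remark}

\subsection{Relative Accuracy with Polylogarithmic Size}
\begin{mythm}\label{thm:main}
Consider any system and either specification of Section~\ref{sec:pre}, and let
$\varepsilon,\delta\in(0,1]$. There is an MSC with $\alpha=1$ and $\beta=0$ whose
bounds \eqref{eq:bound} satisfy \eqref{eq:goal}, and for which
\begin{equation}\label{eq:size}
d=\lceil\log_2(32T/\varepsilon)\rceil,\qquad
|\cT(x)|\le1+\frac{128J^2\Lambda}{\varepsilon}\quad\text{for all }x\in X.
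\end{equation}
Moreover, \eqref{eq:goal} is attained by an MSC of size
$O(\min\{T,\varepsilon^{-1}\Lambda\log^3(2T)\})$, with an absolute implied
constant.
\end{mythm}

The proof smooths the value function in time at each scale $2^j$, and then shows
that smoothing has little effect outside a few nodes of each level. Fix $d$ as
in \eqref{eq:size}, put $\rho=2^{2-d}$, and define
\[
u(x,t)=\delta+p_{\max\{\lfloor t\rfloor,0\}}(x),\qquad t\in\mathbb R.
\]
By Lemma~\ref{lem:mono}, $u$ takes values in $[\delta,1+\delta]$, and
$u(x,t+\sigma y)$ is nondecreasing in $y$. Let $Y_0=0$. For $j\ge1$, let $Y_j$ be
a sum of $d$ independent exponential variables of rate
$\lambda_j=d/(12\cdot2^j)$. Set
\[
u_j(x,t)=\mathbb E\,[u(x,t+\sigma Y_j)].
\]
In particular, $u_j\ge u_0=u$.

\begin{mylem}\label{lem:smooth}
The following hold for $0\le j\le J$.
\begin{enumerate}
\item For $x\in D$, $a\in A$ and real $t\ge1$, we have
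$\K_a[u_j(\cdot,t-1)](x)\le u_j(x,t)$.
\item For each node $I$ of level $j$ there are polynomials $P_I(x,\cdot)$ of
degree less than $d$, with bounded measurable coefficients, such that
\[
u_j(x,t)\le P_I(x,t)\le(1+\rho)\,u_j(x,t),\qquad x\in X,\quad t\in[l_I,r_I].
\]
\end{enumerate}
\end{mylem}
\begin{proof}
1) By \eqref{eq:dp}, $\K_a[u(\cdot,s-1)](x)\le u(x,s)$ for $x\in D$ and real
$s\ge1$. For reach-avoid this also holds for $s<1$, since then
$u(x,s)=1+\delta$. In both cases we may substitute $s=t+\sigma Y_j$ and take
expectations.

2) For $j=0$ the interval is a point, and we take the constant $u(x,l_I)$. Let
$j\ge1$, fix $x$, and write $\lambda=\lambda_j$. The function
$F(s)=u(x,\sigma s)$ is positive, bounded and nondecreasing. Define the operator
\[
(R\psi)(s)=\int_0^\infty\psi(s+y)\,\lambda e^{-\lambda y}\,\mathrm dy,
\]
and let $H=R^dF$. Then $u_j(x,t)=H(\sigma t)$. All functions $R^iF$ are
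nondecreasing, and
\[
0\le F\le RF\le\dots\le R^dF=H.
\]

For bounded $\psi$, the function $R\psi$ is Lipschitz. Its derivative equals
$\lambda(R\psi-\psi)$ almost everywhere, and everywhere if $\psi$ is continuous.
Hence $H^{(d-1)}$ exists and is Lipschitz, and
\[
H^{(i)}=\lambda^i(R-\mathrm{Id})^iR^{d-i}F,\qquad 0\le i\le d,
\]
where the case $i=d$ holds almost everywhere. Expanding $(R-\mathrm{Id})^i$ gives
\begin{equation}\label{eq:deriv}
|H^{(i)}|\le(2\lambda)^iH.
\end{equation}

Let $s_0$ be the left endpoint of the interval $\sigma[l_I,r_I]$, whose length is
less than $2^j$. Let $Q$ be the Taylor polynomial of $H$ of degree $d-1$ at
$s_0$. For $s$ in this interval, the integral form of the remainder,
\eqref{eq:deriv} and the monotonicity of $H$ give
\[
|H(s)-Q(s)|\le\frac{(2\lambda2^j)^d}{d!}H(s)=\frac{(d/6)^d}{d!}H(s)
\le\Bigl(\frac e6\Bigr)^dH(s)\le2^{-d}H(s).
\]
Take $P_I(x,t)=Q(\sigma t)/(1-2^{-d})$. The required inequalities follow from
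$(1+2^{-d})/(1-2^{-d})\le1+\rho$.

Finally, each $R^iF(s_0)$ is a countable convex combination of the numbers
$\delta+p_t(x)$, with weights independent of $x$. The coefficients of $P_I$ are
therefore bounded and measurable.
\end{proof}

Put $\theta=\varepsilon/(64J)\le1/64$. For a state $x$ and a level $j\ge1$, let
\[
c_i=\bigl|\ln u(x,(i+1)2^j)-\ln u(x,i2^j)\bigr|,\qquad i\in\mathbb Z.
\]
Since $u(x,\cdot)$ is monotone with values in $[\delta,1+\delta]$, we have
$\sum_ic_i\le\Lambda$. Call the node $(j,i)$ \emph{steep at $x$} if, for some
integer $\nu\ge1$,
\begin{equation}\label{eq:steep}
c_i+c_{i+\sigma}+\dots+c_{i+(\nu-1)\sigma}>\theta\nu .
\end{equation}

\begin{mylem}\label{lem:steep}
For each $x$ and each level $j\ge1$, at most $\Lambda/\theta$ nodes are steep at
$x$. If a node $I$ of level $j\ge1$ is not steep at $x$, then
$u_j(x,t)\le e^{16\theta}u(x,t)$ for all $t\in[l_I,r_I]$.
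\end{mylem}
\begin{proof}
The count is the classical one-sided maximal inequality. Scan the indices of the
nodes in the direction $\sigma$. At the first steep index, select a run of $\nu$
indices satisfying \eqref{eq:steep}. Resume the scan after this run, and repeat.
The selected runs are disjoint and cover all steep indices. Summing
\eqref{eq:steep} over them shows that their total length is at most
$\Lambda/\theta$.

Now suppose that $I=(j,i)$ is not steep, and put $h=2^j$. Let $t\in[l_I,r_I]$ and
$y\ge0$. The segment between $t$ and $t+\sigma y$ is covered by the
$\lceil y/h\rceil+1$ consecutive blocks of length $h$ that start with
$[ih,(i+1)h]$ and proceed in the direction $\sigma$. Since \eqref{eq:steep}
fails and $u(x,\cdot)$ is monotone,
\[
u(x,t+\sigma y)\le e^{\theta(y/h+2)}u(x,t).
\]
By Bernoulli's inequality,
\[
\mathbb E\,e^{\theta Y_j/h}=(1-12\theta/d)^{-d}\le(1-12\theta)^{-1}\le e^{14\theta}.
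\]
The last step uses $e^{-14\theta}\le1-14\theta+98\theta^2\le1-12\theta$.
Substituting $y=Y_j$ and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Construction: }
Let $\cT(x)$ consist of the nodes all of whose proper ancestors are steep at $x$.
This is a time tree. Each of its nodes other than the root is one of at most two
children of a steep node. Lemma~\ref{lem:steep} gives
$|\cT(x)|\le1+2J\Lambda/\theta$, which is the bound in \eqref{eq:size}.

Put $\kappa=\varepsilon/(4T)$ and $\gamma_j=e^{16\theta(J-j)}$. The choice of $d$
gives $\rho\le\kappa/2$. For $I\in\cT(x)$ of level $j$, define
\[
\bv_I(x,t)=\gamma_j(1+\kappa t)P_I(x,t)-\delta .
\]
This polynomial has degree at most $d$. The set of states at which a given node
is steep is a countable union of measurable sets. Hence, after the extension in
Definition~\ref{def:ms}, all coefficients are bounded and measurable.

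\textbf{Comparison across levels: }
For every node $I$ of level $j$ and every real $t\in[l_I,r_I]$, we claim that
\begin{align}
\bv_I(x,t)+\delta&\ge\gamma_j(1+\kappa t)\,u_j(x,t)
&&\text{if }I\in\cT(x),\label{eq:low}\\
\bv_I(x,t)+\delta&\le(1+\rho)\,\gamma_j(1+\kappa t)\,u_j(x,t)
&&\text{for every }x\in X.\label{eq:up}
\end{align}
If $I\in\cT(x)$, both follow from Lemma~\ref{lem:smooth}. Otherwise, let $I'$ be
the nearest ancestor of $I$ in $\cT(x)$, and let $j'>j$ be its level. The node
$I'$ is not steep at $x$, since otherwise its child on the path to $I$ would be
in $\cT(x)$. By Lemma~\ref{lem:steep},
\[
\gamma_{j'}u_{j'}(x,t)\le\gamma_{j'}e^{16\theta}u(x,t)
\le\gamma_ju(x,t)\le\gamma_ju_j(x,t).
\]
Thus \eqref{eq:up} for $I'$ implies \eqref{eq:up} for $I$.

\textbf{Conditions 1) and 3): }
Here every $\varphi_t$ is the identity. For $I\in\cT(x)$ and $t\in[l_I,r_I]$,
inequality \eqref{eq:low} gives
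$\bv_I(x,t)\ge u(x,t)-\delta=p_{\lfloor t\rfloor}(x)$. The right-hand side equals
$g(x)$ if $t=0$ or $x\notin D$.

\textbf{Condition 2): }
Let $x\in D$ and let $I\in\cT(x)$ have level $j$. Consider either $I'=I$ with
$t\in[l_I+1,r_I]$, or $I'=I^-$ with $t=l_I\ge1$. In both cases $I'$ has level $j$
and its interval contains $t-1$. For every $a\in A$,
\begin{align*}
\K_a[\bv_{I'}(\cdot,t-1)](x)+\delta
&\overset{(a)}{\le}(1+\rho)\gamma_j(1+\kappa(t-1))\,\K_a[u_j(\cdot,t-1)](x)\\
&\overset{(b)}{\le}\gamma_j(1+\kappa t)\,u_j(x,t)
\overset{(c)}{\le}\bv_I(x,t)+\delta .
\end{align*}
Step (a) applies \eqref{eq:up} at each successor state, whether or not that state
stores $I'$. Step (b) uses part 1) of Lemma~\ref{lem:smooth} and
$\rho(1+\kappa(t-1))\le5\kappa/8$. Step (c) is \eqref{eq:low}.

\textbf{Accuracy: }
Theorem~\ref{thm:sound} now gives $p_t\le b_t$. Applying \eqref{eq:up} at level
$0$ gives
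\[
b_t+\delta\le(1+\rho)\gamma_0(1+\kappa T)(p_t+\delta)
\le e^{\varepsilon/8+\varepsilon/4+\varepsilon/4}(p_t+\delta)
\le(1+\varepsilon)(p_t+\delta).
\]
The last inequality holds by convexity, since $e^{5/8}<2$. This proves
\eqref{eq:goal}.

\textbf{Size: }
There is also an exact MSC of size at most $2^{J+1}\le4T$. It stores every node
with degree zero, using the value $p_t(x)$ at $(0,t)$ and the value $1$ at all
higher levels. This settles the last claim when $\Lambda/\varepsilon>T$. If
$\Lambda/\varepsilon\le T$, then $\varepsilon\ge(\ln2)/T$ and $d=O(\log(2T))$, and
we take the smaller of the two certificates.
\end{proof}

\begin{remark}
The small size does not rely on high-precision coefficients. In the certificate
satisfying \eqref{eq:size}, condition 2) holds with margin at least
$3\kappa\delta/8$. By \eqref{eq:deriv}, the coefficients in the local variable
$(\sigma t-s_0)/2^j\in[0,1]$ are $O(e^{d/6})$. Rounding them up to multiples of
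$\kappa\delta/(4(d+1))$ raises each polynomial by at most
$\kappa\delta/4\le\varepsilon\delta/16$ on its interval. This preserves
conditions 1)--3). It also preserves \eqref{eq:goal}, because
$e^{5\varepsilon/8}\le1+7\varepsilon/8$. Thus
$O(\log(2T/(\varepsilon\delta)))$ bits per coefficient suffice.
\end{remark}

\subsection{Near-Optimality of the Size}
\begin{mythm}\label{thm:lower}
Let $T\ge1$, $\varepsilon,\delta\in(0,1]$ and
$m=\min\{T,\lfloor\Lambda/\varepsilon\rfloor\}$. There are an autonomous system
on $\mathbb R$ with continuous dynamics and a safety specification for which
every MSC satisfying \eqref{eq:goal} has size greater than $m/7$.
\end{mythm}
\begin{proof}
We may assume $m\ge1$. For $\omega\in\{0,1\}^m$, put $F_\omega(0)=0$ and
\[
F_\omega(t)=\delta\bigl(e^{\varepsilon(t-1+\omega_t)}-1\bigr),\qquad t=1,\dots,m.
\]
This sequence is nondecreasing and is at most $\delta(e^\Lambda-1)=1$.

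Define a finite Markov chain on $0,1,\dots,T$ and on distinct integers
$x_\omega>T$. State $0$ is absorbing, and state $j$ moves to $j-1$ for
$1\le j\le T$. State $x_\omega$ moves to $t-1$ with probability
$F_\omega(t)-F_\omega(t-1)$ for $1\le t\le m$, and to $T$ with the remaining
probability. To obtain continuous dynamics, let $w$ index the self-maps of this
finite set, let $\mu$ be the product of the transition laws, and extend each map
piecewise linearly. With $S=[\frac12,\infty)$, we have
$p_t(x_\omega)=F_\omega(t)$ for $t\le m$.

Take an MSC of size $N$ satisfying \eqref{eq:goal}. We may assume $N\le m$. Since
$1+\varepsilon<e^\varepsilon$,
\begin{equation}\label{eq:pattern}
\omega_t=1\iff b_t(x_\omega)\ge\delta(e^{\varepsilon t}-1),\qquad t=1,\dots,m.
\end{equation}
Thus these $m$ comparisons produce all $2^m$ patterns as $\omega$ varies.

We now count the available patterns. A time tree is determined by listing its
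nodes in depth-first order and recording which children each node has. This code
is self-delimiting and uses two bits per node, so there are at most $4^N$ trees
with at most $N$ nodes. For a fixed tree, $(b_1(x),\dots,b_m(x))$ is an affine
function of at most $N$ stored coefficients. The patterns obtained by
thresholding an affine space of dimension at most $N$ have VC dimension at most
$N$ \cite{dudley}. By Sauer's lemma \cite{sauer}, there are at most $(em/N)^N$ of
them.

Hence \eqref{eq:pattern} implies $2^m\le(4em/N)^N$. Since $2^z>4ez$ for all
$z\ge7$, we conclude that $m/N<7$.
\end{proof}

\section{Computation of Multiscale Certificates by Sum-of-Squares Programs}
\label{sec:sos}
An MSC can be checked without enumerating the time steps. For given $x$, $a$ and
$I\in\cT(x)$, condition 2) needs the integrals of the $d+1$ coefficients of
$\bv_I$ and one integral for $I^-$. It then reduces to one scalar inequality and
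the nonnegativity of one univariate polynomial on an interval. The number of
integrals per state and input is therefore at most twice the size.

For finite models, the search is convex as well. Suppose that $A$ is finite and
that a finite set $\hat X\supseteq X_0$ is almost surely invariant under every
input. The proof of Theorem~\ref{thm:sound} then applies with $\hat X$ in place
of $X$.

\begin{mythm}\label{thm:sos}
For such a model, fix $\alpha$, $d$ and the trees $\cT(x)$ for $x\in\hat X$.
Minimizing $\max_{x\in X_0}b_T(x)$ over all MSCs on $\hat X$ with these data is
equivalent to a sum-of-squares (SOS) program. It has
$O(|A|\sum_{x\in\hat X}|\cT(x)|)$ constraints, each of which is a linear
inequality or a univariate SOS constraint of degree at most $d+1$.
\end{mythm}
\begin{proof}
The unknowns are $\beta$, the stored coefficients, and an upper bound on $b_T$
over $X_0$. With the trees fixed, every $\bv_I$ and every integral in condition
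2) is linear in the unknowns. In condition 3), replace the minimum by a further
unknown $c$ subject to $\bv_I(x,t)\ge c$ on $[l_I,r_I]$. This is equivalent
because each $\varphi_t$ is increasing.

Every constraint is now a linear inequality, or states that a polynomial of
degree at most $d$ is nonnegative on an interval $[l,r]$ with $l<r$. By the
Markov--Luk\'acs theorem \cite{szego}, the latter holds if and only if the
polynomial equals $s_1(t)+(t-l)(r-t)s_2(t)$, where $s_1$ and $s_2$ are SOS and
both terms have degree at most $2\lceil d/2\rceil$. Each stored node contributes
$O(|A|)$ constraints.
\end{proof}

Any choice of trees gives a valid bound. With $\alpha=1$ and the degree and trees
of \eqref{eq:size}, the optimum is at most
$(1+\varepsilon)\max_{X_0}p_T+\varepsilon\delta$. Those trees are defined from the
value functions, so this does not by itself give a fast synthesis algorithm.

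\section{Case Study}\label{sec:case}
We compare the certificates analytically on system \eqref{eq:example}, with
$T\ge5$.

\textbf{Example 1:}
Take part 1) of Theorem~\ref{thm:rank} with $q=T^{-4}$. A DSBC has rank at most
two, so its bound is at least $T^{-8/(T-1)}(1-q)/(T-1)=(1-o(1))/T$. Every DP
bound of rank at most $(T-1)/2$ gives at least
$\sqrt{q(1-q)}/(T-1)\ge T^{-3}$. Theorem~\ref{thm:main}, with $\varepsilon=1/2$
and $\delta=q$, gives an MSC of size $O(\log^4T)$ whose bound is at most
$2T^{-4}$.

\textbf{Example 2:}
Take part 2) of Theorem~\ref{thm:rank}. A DP bound that certifies the value
$0.51$ must have rank at least $0.96(T-1)$. Theorem~\ref{thm:main}, with
$\varepsilon=0.01$ and $\delta=1/2$, certifies this value with size $O(\log^3T)$.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Example 1 & Example 2\\
\midrule
True failure probability & $T^{-4}$ & $0.5$\\
Bound from rank at most $2$ & $\ge(1-o(1))/T$ & $\ge0.75-o(1)$\\
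Bound from rank at most $(T-1)/2$ & $\ge T^{-3}$ & $\ge0.625$\\
Bound from an MSC of polylogarithmic size & $\le2T^{-4}$ & $\le0.51$\\
\bottomrule
\end{tabular}
\end{center}

The constants in \eqref{eq:size} have not been optimized, and the guaranteed size
falls below $T$ only for very long horizons.

\section{Conclusion}\label{sec:con}
We extended the certificates of \cite{chen} by giving each state its own tree of
time intervals. For time-invariant systems, possibly with adversarial inputs, the
extension bounds safety and reach-avoid failure probabilities of at least
$\delta$ with relative error at most $2\varepsilon$. The size per state needed
for \eqref{eq:goal} is $\min\{T,\varepsilon^{-1}\log(2/\delta)\}$ in the worst
case, up to a factor $O(\log^3(2T))$, whereas linear combinations of fixed
functions can require $\Omega(T)$ terms. Choosing the trees efficiently for
continuous models remains open. So does control synthesis, since the averaging
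in Lemma~\ref{lem:smooth} does not preserve a Bellman inequality that minimizes
over inputs.

\end{document}
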